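\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cext}{\mathbb{C}_{\infty}}
\newcommand{\Dm}{\mathbf{\Delta}_{\mathrm{mob}}}
\newcommand{\gm}{\bar{\gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Plane Geometric Proof of the\\Generalised Secant Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a loop of $n$ scalar linear time-invariant subsystems, the small gain theorem and the Secant Criterion are both instances of a matrix invertibility theorem of Pates. The original proof of that theorem uses the structured singular value, Brouwer's fixed point theorem and the spectral theory of normal matrices. In this paper we prove it in full from one determinant and the geometry of circles. The key observation is that $n$ points of a disk with product $-1$ can be moved onto the unit circle, a pair at a time, without leaving the disk or changing their product. Averaging their arguments then gives an $n$th root of $-1$ in the disk, and this is exactly what the criterion excludes.
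\end{abstract}

\subsection*{Notation}

We write $\Cext=\C\cup\{\infty\}$. The quotient $x/y\in\Cext$ is defined when $(x,y)\neq(0,0)$. A \emph{generalised disk} is a closed disk in $\C$, or the complement in $\Cext$ of an open disk or open half-plane. We use the standard fact that M\"obius transforms are homeomorphisms of $\Cext$ that map generalised disks onto generalised disks. An \emph{arc} is a set $\{e^{i\theta}:\theta\in J\}$ with $J\subseteq\R$ an interval; it may be empty, a point, or the whole unit circle. The identity matrix of size $n$ is $I_n$.

\section{Introduction}

Several stability tests for a negative feedback loop of $n$ subsystems attach an index $\gamma_k>0$ to each subsystem, and then constrain only the geometric mean
\[
\gm=\sqrt[n]{\gamma_1\gamma_2\cdots\gamma_n}.
\]
The small gain theorem asks for $\gm<1$, and the Secant Criterion \cite{TO78,Thr91,Son06,AS06} for $\gm<\sec(\pi/n)$. Pates \cite{Pat23} showed that for scalar linear time-invariant subsystems these two tests, the large gain theorem \cite{ZMC08} and a test based on input feedforward passivity \cite{YA10} belong to one family. Each member confines the $k$th transfer function to $\gamma_k$ times a fixed generalised disk that is symmetric about the real axis. The family rests on a single matrix invertibility theorem, \cite[Theorem 1]{Pat23}.

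Two kinds of argument are in use for results of this type.
\begin{enumerate}
\item Matrix arguments look for a diagonal scaling that makes the loop matrix normal, and then examine its eigenvalues \cite{Arc05,AS06}. The proof in \cite{Pat23} is of this kind. It is carried out within $\mu$-analysis \cite{PD93}, and finds the scaling with Brouwer's theorem.
\item Scalar arguments ask whether the product of the transfer functions can equal $-1$. For the Secant Criterion, Jensen's inequality answers this quickly \cite{Thr91,Son06}. The convexity that it needs is lost for general disks.
\end{enumerate}

In this paper we give a scalar argument that covers every case of Pates's theorem, including half-planes, exteriors of circles, and the value $\infty$. Convexity is replaced by the fact that the intersection of two generalised disks is path-connected. The property of products that results is a classical consequence of Walsh's coincidence theorem \cite{Wal22}, but we prove it directly and make no use of that theorem. Our contribution is the proof; the criterion itself is due to Pates.

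\section{Results}

The theorem is stated and proved in Section~\ref{sec:thm}, which is self-contained. Section~\ref{sec:ex} runs the main step on an example, and Section~\ref{sec:conn} compares the argument with earlier ones.

\subsection{The invertibility theorem}\label{sec:thm}

At a fixed complex frequency, the equations of a loop whose $k$th transfer function takes the value $x_k/y_k$ have the coefficient matrix
\begin{equation}\label{eq:R}
R=\begin{bmatrix}X&Y\\I_n&S\end{bmatrix},
\qquad
S=\begin{bmatrix}0&-1\\I_{n-1}&0\end{bmatrix}.
\end{equation}
Here $X=\diag(x_1,\ldots,x_n)$ and $Y=\diag(y_1,\ldots,y_n)$, and $S=-1$ if $n=1$.

\begin{theorem}[Pates \cite{Pat23}]\label{thm:1}
Fix $a,b,c,d\in\R$ with $ad-bc\neq0$, and put
\[
\Dm(\gamma)=\left\{\frac{\gamma(az+b)}{cz+d}\in\Cext: z\in\C,\ |z|\leq1\right\}.
\]
If $\gamma_1,\ldots,\gamma_n>0$ have geometric mean $\gm$, then the two statements below are equivalent.
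\begin{enumerate}[(i)]
\item The matrix $R$ in \eqref{eq:R} is invertible whenever $x_k,y_k\in\C$ satisfy $x_k/y_k\in\Dm(\gamma_k)$ for $k=1,\ldots,n$.
\item The function
\[
q(\beta)=(b^2-a^2)\gm^2+2\beta(ac-bd)\gm+d^2-c^2
\]
is positive at $\beta=\cos(\pi/n)$ and at $\beta=\cos\left(\pi(2\lceil\tfrac n2\rceil-1)/n\right)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with two observations.
\begin{enumerate}[(a)]
\item \emph{A generalised disk that contains $0$ and $\infty$ contains a closed half-plane with $0$ on its edge.} Indeed its complement is an open disk or open half-plane that misses $0$, and so lies strictly on one side of a line through $0$.
\item \emph{The intersection of two generalised disks is path-connected.} To join two of its points, send them to $0$ and $\infty$ by a M\"obius transform. The two closed half-planes given by (a) then share a ray from $0$ to $\infty$.
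\end{enumerate}
Let $K$ be the generalised disk $\Dm(\gm)$. We show that (i) and (ii) are each equivalent to the following.
\begin{enumerate}
\item[(iii)] No solution of $w^n=-1$ lies in $K$.
\end{enumerate}

$\text{(ii)}\Longleftrightarrow\text{(iii)}$: The transform that defines $K$ has inverse $z=(dw-b\gm)/(a\gm-cw)$. If $w=e^{i\theta}$, then $|dw-b\gm|^2-|a\gm-cw|^2=q(\cos\theta)$, and so
\begin{equation}\label{eq:arc}
e^{i\theta}\in K\quad\Longleftrightarrow\quad q(\cos\theta)\leq0.
\end{equation}
Thus (iii) says that $q$ is positive at $\cos(\pi(2k-1)/n)$ for $k=1,\ldots,n$. As $q$ is affine, it is enough to test the largest and smallest of these numbers. They occur at $k=1$ and $k=\lceil\tfrac n2\rceil$, which gives (ii).

\medskip
$\text{(i)}\Longleftrightarrow\text{(iii)}$: Block elimination, followed by expansion along the first row, gives
\[
\pm\det R=\det(Y-XS)=x_1\cdots x_n+y_1\cdots y_n.
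\]
Multiplying each $x_k$ by $\gm/\gamma_k$ leaves this unchanged. Hence (i) fails if and only if there are $x_k,y_k$ with
\begin{equation}\label{eq:prod}
x_1\cdots x_n=-y_1\cdots y_n
\qquad\text{and}\qquad
x_k/y_k\in K\ \text{ for all }k.
\end{equation}
If $w\in K$ and $w^n=-1$, then $(x_k,y_k)=(w,1)$ satisfies \eqref{eq:prod}. It remains to find such a $w$, given \eqref{eq:prod}.

If both products in \eqref{eq:prod} vanish, then one of the quotients is $0$ and another is $\infty$. In particular $n\geq2$, so consecutive $n$th roots of $-1$ are at most an angle $\pi$ apart. One of them therefore lies in the half-plane that $K$ contains by (a).

Otherwise the points $z_k=x_k/y_k$ of $K$ are finite and have product $-1$. Unless they are all on the unit circle, there are $j,k$ with $|z_j|<1<|z_k|$. Put $p=z_jz_k$. The M\"obius transform $z\mapsto p/z$ swaps $z_j$ and $z_k$, so both points lie in
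\[
K\cap\{p/z:z\in K\}.
\]
By (b) they are joined by a path in this set, and the path must meet the unit circle at some point $u$. Both $u$ and $p/u$ are then in $K$. The exchange
\begin{equation}\label{eq:exchange}
(z_j,z_k)\ \longmapsto\ (u,\,p/u)
\end{equation}
keeps the product equal to $-1$ and increases the number of points on the unit circle. Repeating it, we may assume that all $n$ points are on the circle.

Since $q$ is affine, \eqref{eq:arc} shows that $K$ meets the unit circle in an arc $\{e^{i\theta}:\theta\in J\}$. Write $z_k=e^{i\theta_k}$ with $\theta_k\in J$. The interval $J$ contains the mean $\bar\theta=(\theta_1+\cdots+\theta_n)/n$. Therefore $w=e^{i\bar\theta}$ lies in $K$, and $w^n=z_1\cdots z_n=-1$.
\end{proof}

\begin{remark}
The equivalence of (i) and (iii) holds for complex $a,b,c,d$ with $ad-bc\neq0$ as well. The right-hand side of \eqref{eq:arc} then takes the form $A+\re(Be^{i\theta})\leq0$ with $A\in\R$ and $B\in\C$. This still describes an arc, and nothing else in that part of the proof changes.
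\end{remark}

\subsection{Numerical example}\label{sec:ex}

To see the exchanges at work, take $n=3$, $\gm=5/2$, and the transform $(z+1)/2$ that gives the Secant Criterion. Then $K=\{w\in\C:|w|^2\leq\tfrac52\re w\}$. Each triple below lies in $K$ and has product $-1$, and each arrow is an instance of \eqref{eq:exchange}:
\[
\left(1+i,\ \tfrac{1+2i}{2},\ \tfrac{1+3i}{5}\right)
\longmapsto
\left(\tfrac{3+4i}{5},\ \tfrac{1+2i}{2},\ \tfrac{2+4i}{5}\right)
\longmapsto
\left(\tfrac{3+4i}{5},\ \tfrac{1+2i}{\sqrt5},\ \tfrac{1+2i}{\sqrt5}\right).
\]
The last three points have modulus one, and their arguments average to $\pi/3$. So $e^{i\pi/3}\in K$, in agreement with $\gm\geq\sec(\pi/3)=2$.

\subsection{Connection to existing proofs}\label{sec:conn}

The argument above has points of contact with three earlier approaches.
\begin{enumerate}
\item The reduction of $R$ to $Y-XS$, and the substitution that produces $q$ and the two values of $\beta$, are as in \cite{Pat23}. The difference lies in everything between these two steps. In \cite{Pat23}, statement (i) is recast as a bound on the structured singular value of a matrix M\"obius function of $\diag(\gamma_1,\ldots,\gamma_n)S$. That value is bounded by a spectral radius from below and a scaled norm from above, and the bounds are matched by a scaling obtained from Brouwer's theorem. The fixed point could be replaced by the explicit scaling in \cite{Arc05}, but the scaling and the unitary diagonalisation would remain. Here the exchange \eqref{eq:exchange} and an average of angles take the place of all of these. The price is that we obtain no diagonal scaling, which is what \cite{Arc05,AS06} use to build Lyapunov functions.

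\item Starting from $z_1\cdots z_n=-1$ and passing to the mean argument is the classical route to the Secant Criterion; see \cite{Thr91} and the treatment of the linear case in \cite{Son06}. Graphical tests also work with the product of the subsystem regions \cite{CFS21,YCQ26}. The classical argument relies on the convexity of $-\log\cos\theta$, that is, on the convexity of the disk in the coordinates $(\log|w|,\arg w)$. This fails for an off-centre disk with $0$ in its interior, such as the one in the example of \cite{Pat23}, because the boundary becomes the graph of a non-constant periodic function. Equalising the moduli first means that the only convex set we need is the interval $J$.

\item That a product of $n$ finite points of a generalised disk is the $n$th power of one of its points is the Grace--Walsh--Szeg\H{o} coincidence theorem for the polynomial $z_1\cdots z_n$ \cite{Wal22}. That theorem is usually derived from the theory of apolar polynomials, and in \cite{BB09} from symmetrisation of stable polynomials. The special case needed here requires neither. The exchange \eqref{eq:exchange} is modelled on the familiar proof of the inequality of arithmetic and geometric means in which two numbers on opposite sides of the mean are adjusted until one of them equals it (see, for example, \cite{Dij}). Observation (b) is what allows the same move to be made inside $K$.
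\end{enumerate}

\section{Conclusions}

Pates's matrix invertibility theorem has been proved, under its original hypotheses, by elementary plane geometry. Both of its conditions say that one generalised disk avoids the $n$th roots of $-1$. Since the statement is unchanged, the stability criteria that \cite{Pat23} derives from it for scalar linear time-invariant loops can be obtained without $\mu$-analysis, fixed point theorems or matrix diagonalisation.

\end{document}
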